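# A Short Proof of Regularity for the Dual Program of Convex Best $C^1$-spline Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract:** Qi and Yang gave a sufficient condition, in terms of degenerate indices, for all generalized Hessians of the dual objective of convex best $C^1$-spline interpolation to be positive definite at a point. We prove their result by a short argument that computes no matrix entries: a maximal run of nonzero coordinates of a null vector must be bounded by two degenerate indices. The same argument covers points with no or one degenerate index, which were treated separately before. The condition we use, that any two degenerate indices be separated by a strongly nondegenerate one, is also necessary. Finally, we characterize coerciveness of the dual objective by explicit linear inequalities in the data, and recover the coerciveness result of Qi and Yang.

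**Key Words.** Convex interpolation, cubic splines, dual program, generalized Hessian, regularity, coerciveness.

**AMS Subject Classification.** 41A29, 65D15, 49J52, 90C25

## 1 Introduction

Let $n\ge 2$, and consider data $(x_i,y_i)$, $i=0,\dots,n$, with $x_0<\dots<x_n$. Put
$$h_i:=x_i-x_{i-1},\quad \tau_i:=(y_i-y_{i-1})/h_i\quad(1\le i\le n),\qquad d_i:=12(\tau_{i+1}-\tau_i)\quad(1\le i\le n-1).$$
Convex best $C^1$-spline interpolation asks for a convex cubic $C^1$ spline $s$ with knots $x_i$ that passes through the data and makes $\|s''\|_2$ as small as possible. Burmeister, Hess and Schmidt [1] (see also [2]) associated with this problem the unconstrained dual program
$$\min_{p\in\Re^{n-1}}\ L(p):=\frac1{12}\left(\Phi(p)+d^Tp\right),\qquad \Phi(p):=\sum_{i=1}^n h_i\,q(p_i,p_{i-1}). \tag{1}$$
Throughout, **every vector in $\Re^{n-1}$ is extended by zeros in positions $0$ and $n$.** The function $q$ is convex and continuously differentiable. It equals the quadratic form $q_m$ on the closed sector $S_m$, where the following four sectors cover the plane:
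$$\begin{array}{ll}
q_0(a,b)=0, & S_0=\{a+2b\ge0,\ 2a+b\ge0\},\\[2pt]
q_1(a,b)=(\tfrac12a+b)^2, & S_1=\{a\ge0,\ a+2b\le0\},\\[2pt]
q_2(a,b)=(a+\tfrac12b)^2, & S_2=\{b\ge0,\ 2a+b\le0\},\\[2pt]
q_3(a,b)=a^2+ab+b^2,\qquad & S_3=\{a\le0,\ b\le0\}.
\end{array} \tag{2}$$

With $F:=\nabla\Phi$, the solutions of (1) are those of the piecewise linear equation $F(p)=-d$. Newton's method for this equation takes the steps
$$p^+=p-V^{-1}(F(p)+d),\qquad V\in\partial_BF(p),$$
where $\partial_BF$ is the B-differential, recalled in Sec. 2. One calls $F$ *regular* at $\bar p$ if all matrices in $\partial_BF(\bar p)$ are nonsingular. Regularity at a solution is the hypothesis of the local convergence theory of Kojima and Shindo [4].

The known criteria for regularity depend on the position of the pairs $(\bar p_i,\bar p_{i-1})$. An index $i$ is degenerate if its pair lies in $S_0$, and strongly nondegenerate if both entries of the pair are negative. H.-D. Qi and L. Qi proved regularity in the absence of degenerate indices ([5, Lem. 3.2], as quoted in [6]). The main result of H.-D. Qi and Yang [6] allows degeneracy. As summarized in their paper, it says that $F$ is regular at $\bar p$ under the condition
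$$\textit{between any two degenerate indices of }\bar p\textit{ there is a strongly nondegenerate index.} \tag{R}$$
Their formal statement [6, Prop. 3.4] also requires a strongly nondegenerate index before the first degenerate index and another after the last. The case of exactly one degenerate index is [6, Prop. 3.6].

The proof in [6], the only earlier one known to us, works with the entries of $V\in\partial_BF(\bar p)$. It determines where $F$ is differentiable, tabulates the possible rows of $V$, and restricts the pairs of neighboring diagonal entries. It then splits $V$ into blocks and bounds the quadratic form of each block from below by a sum of squares. The nondegenerate case is taken from [5], and the case of one degenerate index has its own case analysis.

We also use a sum of nonnegative terms, but we read it directly from (1) and never assemble the matrix. It then suffices to ask which coordinates of a null vector can be zero. The whole proof that (R) implies regularity consists of Lem. 2.1 and the first part of the proof of Prop. 3.2, and it uses no result of [5] or [6]. The second part of that proof shows that (R) is also necessary. In Sec. 4 we characterize coerciveness of $L$ (Prop. 4.1), deduce the sufficient conditions of [6, Prop. 4.1], and note that regularity at a solution already makes (1) well-posed.

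## 2 Elementary results

Recall that $\partial_BF(\bar p)$ is the set of all limits of Jacobians $\nabla F(p^\nu)$, taken along sequences $p^\nu\to\bar p$ of points at which $F$ is differentiable.

For a choice of sectors $k=(k_1,\dots,k_n)\in\{0,1,2,3\}^n$, define a closed convex cone $C_k$ and a symmetric positive semidefinite matrix $H_k$ by
$$C_k:=\{p\in\Re^{n-1}\mid (p_i,p_{i-1})\in S_{k_i},\ i=1,\dots,n\},$$
$$u^TH_ku=2\sum_{i=1}^n h_i\,q_{k_i}(u_i,u_{i-1}),\qquad u\in\Re^{n-1}. \tag{3}$$
Thus $\Phi(p)=\frac12p^TH_kp$ on $C_k$. We call $C_k$ a *cell* if it has nonempty interior. The next lemma is an instance of a standard fact about piecewise linear maps (see, e.g., [9]). We include its proof.

**Lemma 2.1** *The cells cover $\Re^{n-1}$, and $F(p)=H_kp$ on each cell $C_k$. For every $\bar p\in\Re^{n-1}$,*
$$\partial_BF(\bar p)=\{H_k\mid C_k\text{ is a cell containing }\bar p\}.$$

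**Proof.** The finitely many cones $C_k$ cover the space, and each one that is not a cell lies in a hyperplane. The union of the cells is therefore dense, and being closed it is the whole space. The identity $F(p)=H_kp$ holds in the interior of a cell $C_k$, and by continuity on all of $C_k$.

If $F$ is differentiable at a point $p$ of a cell $C_k$, then $\nabla F(p)=H_k$, since the two matrices agree on the directions $z-p$, $z\in C_k$, and these span the space. Any sequence $p^\nu\to\bar p$ has a subsequence in a single cell, which then contains $\bar p$. This gives the inclusion $\subseteq$. The reverse inclusion holds because every point of a cell is a limit of interior points of that cell. □

In particular, $F$ is regular at $\bar p$ exactly when every matrix in $\partial_BF(\bar p)$ is positive definite.

## 3 Regularity

We use the terminology of [6].

**Definition 3.1** *An index $i\in\{1,\dots,n\}$ of a point $\bar p\in\Re^{n-1}$ is called*

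*(i) degenerate if $(\bar p_i,\bar p_{i-1})\in S_0$, and nondegenerate otherwise;*

*(ii) strongly nondegenerate if $\bar p_i<0$ and $\bar p_{i-1}<0$.*

If $\bar p\in C_k$, then (2) shows that $k_i\ne0$ at each nondegenerate index and $k_i=3$ at each strongly nondegenerate index. This is all we need for the main result.

**Proposition 3.2** *Let $\bar p\in\Re^{n-1}$. Every $V\in\partial_BF(\bar p)$ is positive definite if and only if (R) holds, that is, for any two degenerate indices $i<j$ of $\bar p$ there is a strongly nondegenerate index $\ell$ with $i<\ell<j$.*

**Proof.** *Sufficiency.* Let $V\in\partial_BF(\bar p)$, so that $V=H_k$ with $\bar p\in C_k$ by Lem. 2.1. Suppose that $u^TVu=0$ for some $u\ne0$. Then every term of (3) vanishes. Since $u_0=u_n=0$, there are $1\le i<j\le n$ with
$$u_{i-1}=0,\qquad u_i,\dots,u_{j-1}\ \text{all nonzero},\qquad u_j=0.$$
None of $q_1,q_2,q_3$ vanishes at a pair with exactly one zero entry. Hence $k_i=k_j=0$, so $i$ and $j$ are degenerate. By (R), some $\ell$ with $i<\ell<j$ is strongly nondegenerate, and so $k_\ell=3$. But $q_3$ is positive definite and $u_\ell\ne0$, so the $\ell$th term of (3) is positive. This is a contradiction.

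*Necessity.* Let $i<j$ be degenerate indices with no strongly nondegenerate index between them, and let $e:=(1,\dots,1)\in\Re^{n-1}$. Some cell $C_k$ contains $\bar p+e/\nu$ for infinitely many positive integers $\nu$. It then contains $\bar p$, so $H_k\in\partial_BF(\bar p)$. Fix one such point $p=\bar p+e/\nu\in C_k$.

At the indices $i$ and $j$, the pair of $p$ satisfies $a+2b>0$ and $2a+b>0$, which forces $k_i=k_j=0$. For $i<\ell<j$, one of $\bar p_\ell,\bar p_{\ell-1}$ is nonnegative, and both have been increased because $2\le\ell\le n-1$. Hence one of $p_\ell,p_{\ell-1}$ is positive, and $k_\ell\ne3$. Define $u\ne0$ by
$$u_i:=1,\qquad u_\ell:=\begin{cases}-2u_{\ell-1}&\text{if }k_\ell=1,\\ -\frac12u_{\ell-1}&\text{if }k_\ell\in\{0,2\}\end{cases}\qquad(i<\ell<j),$$
with all other entries zero. Every term of (3) vanishes, so $H_k$ is not positive definite. □

The three earlier regularity results are special cases.

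**Corollary 3.3** *Every $V\in\partial_BF(\bar p)$ is positive definite in each of the following situations.*

*(i) ([5, Lem. 3.2], [6, Prop. 3.6]) The point $\bar p$ has at most one degenerate index.*

*(ii) ([6, Prop. 3.4]) The degenerate indices of $\bar p$ are $i_1<\dots<i_{r-1}$ and, with $i_0:=1$ and $i_r:=n$, each open interval $(i_{j-1},i_j)$, $j=1,\dots,r$, contains a strongly nondegenerate index.*

**Proof.** In (i), condition (R) is vacuous. In (ii), it follows from the hypothesis for $j=2,\dots,r-1$. □

**Example 3.4** *Let $n=5$. The point $(1,-1,-1,1)$ has the degenerate indices $1$ and $5$, and the index $3$ is strongly nondegenerate. So $F$ is regular there, although neither part of Cor. 3.3 applies. The point $(2,-13,60,-42)$ of [6, Example 3.5] has the degenerate indices $1$ and $3$, and the index $2$ is not strongly nondegenerate. So $F$ is not regular there, and the proof above produces the null vector $(1,-\frac12,0,0)$.*

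## 4 Well-posedness

The function $L$ is *coercive* if $L(p)\to+\infty$ whenever $\|p\|\to\infty$. Problem (1) is *well-posed* if it has exactly one solution and all minimizing sequences converge to it.

For $1\le i\le j\le n-1$ with $j-i$ even, let $v^{ij}\in\Re^{n-1}$ have the entries $2,-1,2,\dots,-1,2$ in positions $i,\dots,j$, and zeros elsewhere. In particular, $v^{ii}$ has the single nonzero entry $2$. We show that coerciveness can be tested along these directions alone. As in [3, 6], the proof begins with the usual reduction to a direction of recession (cf. [7, Sec. 27]). We then apply the familiar layer-cake decomposition to that direction.

**Proposition 4.1** *The function $L$ is coercive if and only if*
$$d^Tv^{ij}=2d_i-d_{i+1}+2d_{i+2}-\dots-d_{j-1}+2d_j>0 \tag{4}$$
*for all $1\le i\le j\le n-1$ with $j-i$ even. (For $i=j$, this reads $2d_i>0$.)*

**Proof.** All pairs of consecutive entries of $v^{ij}$ lie in $S_0$. Hence $12L(tv^{ij})=t\,d^Tv^{ij}$ for $t\ge0$, and (4) is necessary.

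Now assume (4), and suppose that $L(p^\nu)\le c$ while $\|p^\nu\|\to\infty$. We may assume that $p^\nu/\|p^\nu\|\to u\ne0$. The function $\Phi$ is continuous, nonnegative and positively homogeneous of degree two. Dividing $L(p^\nu)\le c$ by $\|p^\nu\|^2$ and by $\|p^\nu\|$ therefore gives, respectively,
$$\Phi(u)=0\qquad\text{and}\qquad d^Tu\le0. \tag{5}$$
By (2), $q$ vanishes only on $S_0$. So all pairs $(u_\ell,u_{\ell-1})$ lie in $S_0$, and
$$u_{\ell-1}\ge-2u_\ell,\qquad u_{\ell+1}\ge-2u_\ell,\qquad \ell=1,\dots,n-1. \tag{6}$$
Write
$$u=\int_0^\infty w(t)\,dt,\qquad\text{where}\quad w_\ell(t):=\begin{cases}2&\text{if }u_\ell>2t,\\-1&\text{if }u_\ell<-t,\\0&\text{otherwise.}\end{cases}$$
By (6), each entry $-1$ of $w(t)$ has an entry $2$ on both sides. Thus $w(t)$ is a sum of vectors $v^{ij}$ with disjoint supports, and (4) gives $d^Tw(t)>0$ whenever $w(t)\ne0$. Since $w(t)\ne0$ for all small $t>0$, integration yields $d^Tu>0$. This contradicts (5). □

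The next statement is [6, Prop. 4.1], except that the inequalities between neighboring $d_i$ need no longer be strict.

**Corollary 4.2** *Let all $d_i$ be positive. If $2d_{i-1}\ge d_i$ for $i=2,\dots,n-1$, or if $2d_{i+1}\ge d_i$ for $i=1,\dots,n-2$, then $L$ is coercive.*

**Proof.** We group terms as in [6]. Pair each negative term of (4) with its left neighbor in the first case, and with its right neighbor in the second. Each pair has a nonnegative sum, and one positive term remains. □

**Example 4.3** *For $n=4$, the function $L$ is coercive exactly when $d_1,d_2,d_3>0$ and $d_2<2(d_1+d_3)$. The data $d=(12,48,12)$ of [6, Example 4.2] lie on the boundary of this region. The data $d=(12,36,12)$ lie inside it, but satisfy neither hypothesis of Cor. 4.2.*

Once a regular solution is known to exist, a standard convexity argument makes a separate coerciveness assumption unnecessary.

**Proposition 4.4** *If (1) has a solution $\bar p$ that satisfies (R), then $L$ is coercive and (1) is well-posed.*

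**Proof.** The cells are closed and finite in number, so those containing $\bar p$ cover a closed ball of some radius $\rho>0$ about $\bar p$. For each such cell we have $H_k\bar p=F(\bar p)=-d$, and hence
$$L(p)-L(\bar p)=\tfrac1{24}(p-\bar p)^TH_k(p-\bar p),\qquad p\in C_k.$$
These matrices $H_k$ are positive definite by Lem. 2.1 and Prop. 3.2. So there is $\gamma>0$ with $L(p)-L(\bar p)\ge\gamma\|p-\bar p\|^2$ on the ball. By convexity, $L(p)-L(\bar p)\ge\gamma\rho\|p-\bar p\|$ outside the ball. Both assertions follow. □

Two remarks complete the discussion.

(i) Condition (R) does not involve the mesh sizes $h_i$, and it can be checked in one pass through the coordinates of $\bar p$. By Prop. 3.2, this check decides whether every Newton matrix available at $\bar p$ is invertible.

(ii) The inequalities (4) are related by linear programming duality to the existence of a convex cubic $C^1$ interpolant, for which criteria have long been known; see, e.g., [8]. We claim no priority for the inequalities themselves.

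## References

[1] W. Burmeister, W. Hess, and J.W. Schmidt, *Convex spline interpolants with minimal curvature*, Computing 35 (1985), pp. 219–229.

[2] S. Dietze and J.W. Schmidt, *Determination of shape preserving spline interpolants with minimal curvature via dual programs*, J. Approx. Theory 52 (1988), pp. 43–57.

[3] A.L. Dontchev and B.D. Kalchev, *Duality and well-posedness in convex interpolation*, Numer. Funct. Anal. Optim. 10 (1989), pp. 673–689.

[4] M. Kojima and S. Shindo, *Extension of Newton and quasi-Newton methods to systems of $PC^1$ equations*, J. Oper. Res. Soc. Japan 29 (1986), pp. 352–373.

[5] H.-D. Qi and L. Qi, *Finite termination of a dual Newton method for convex best $C^1$ interpolation and smoothing*, Numer. Math. 96 (2003), pp. 317–337.

[6] H.-D. Qi and X. Yang, *Regularity and well-posedness of a dual program for convex best $C^1$-spline interpolation*, Comput. Optim. Appl. 37 (2007), pp. 409–425. Statement numbers refer to the revised manuscript of August 18, 2005.

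[7] R.T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, 1970.

[8] J.W. Schmidt and W. Hess, *Schwach verkoppelte Ungleichungssysteme und konvexe Spline-Interpolation*, Elem. Math. 39 (1984), pp. 85–95.

[9] S. Scholtes, *Introduction to Piecewise Differentiable Equations*, SpringerBriefs in Optimization, Springer, New York, 2012.
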